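# Minimax slope estimation in the centered autologistic model with a functional covariate: two critical values of spatial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the slope function can be estimated in the binary spatial functional regression model of Kim, Kaiser and Dai (2024), from $N$ independent replicates of a fixed lattice. The covariates are Gaussian with known covariance and eigenvalues of order $j^{-a}$. They consist of a regional curve, loading on the leading eigenvector of the lattice, plus site-level deviations. For slopes in a Sobolev ball of smoothness $s$, we prove lower and upper bounds that match up to constants at every value of the dependence parameter $\eta$. Write $m=2s+a$. On the four-nearest-neighbor torus, when the deviations are absent or sufficiently smooth, the $L_2$ rate is $N^{-s/(m+1)}$ for $\eta<1$ and $N^{-s/(3m+1)}$ for $\eta=1$. For $\eta>1$ it is $N^{-s/(3m)}$, with exactly one exception: at $\eta=3/2$ it is $N^{-s/(5m)}$. We also find the rate for all intermediate degrees of smoothness of the deviations.

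## 1. Introduction

Generalized functional linear models relate a scalar response to a random curve through a slope function $\beta$ (Müller and Stadtmüller, 2005). With independent responses, the attainable accuracy is well understood. If the covariance eigenvalues decay like $j^{-a}$ and $\beta$ has smoothness $s$, the optimal $L_2$ rate is $N^{-s/(2s+a+1)}$. Under regularity conditions, this was shown by Hall and Horowitz (2007) for the linear model and by Dou, Pollard and Zhou (2012) for exponential families.

Kim, Kaiser and Dai (2024), hereafter KKD, combined this regression structure with a centered Markov random field. For a truncated model on a repeating lattice, they bounded the error of a root of the composite likelihood equation. Their bound involves the sample size, the truncation level and the smallest eigenvalue of a sensitivity matrix. They left spatially structured covariates and the untruncated model for future study.

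We ask what the best possible rate is when both features are present. Our covariates are a Gaussian regional curve plus local deviations that are at least as smooth. This idealizes settings like KKD's temperature application, where daily weather can be shared by a region while counties differ in slowly varying ways.

For this design we find the minimax exponent at every dependence strength (Theorems 1 and 2). Consider the four-nearest-neighbor torus of KKD's simulations.

- For $\eta<1$, the rate is the same as with independent responses.
- If the deviations are strictly smoother than the regional curve, by any amount, the rate becomes polynomially slower for all $\eta\ge1$.
- If the deviations are sufficiently smooth or absent, there is a further polynomial loss at $\eta=3/2$. No other value above $1$ is exceptional.

In every case $\beta$ is identifiable and $\eta$ can be estimated at rate $N^{-1/2}$. We also give an example in which KKD's sensitivity matrix behaves as under independence, yet no estimator attains their error bound uniformly (Proposition 1).

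The first critical value is the standard bound of Kaiser (2007) for the centered model of Caragea and Kaiser (2009). Wolters (2017) and Carter and Calder (2026) describe undesirable behavior of that model under strong dependence. We know of no earlier work that finds the second critical value or these exponents.

Slow rates and sign ambiguity caused by singular information are classical in finite dimensions (Rotnitzky et al., 2000). Yang and Wu (2026) and Rasooli and Narimani (2026) relate minimax risk to orders of contact, and the former find a fifth-order effect in logistic regression with measurement error. Ray and Schmidt-Hieber (2016) study inverse problems with singular but strictly monotone links. Here the link can be non-monotone, and all contacts between its branches must be classified. The rate also depends on a competition between learning the direction of $\beta$ and learning its signed length.

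Section 2 specifies the model, Section 3 constructs an estimator, and Section 4 states the results. Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Model

### 2.1 Binary conditional model

Fix a connected graph on $n\ge2$ sites with adjacency matrix $W$. Given curves $X=(X_1,\dots,X_n)$, the response $Y_i\in\{0,1\}$ has log odds, conditionally on the other responses,
$$
A_i=U_i+\eta\sum_j W_{ij}(Y_j-\kappa_j),\qquad \operatorname{logit}\kappa_i=U_i=\alpha+\langle\beta,X_i\rangle .
$$
This is KKD's binary model without truncation. We observe $N$ independent copies of $(X,Y)$, each with law $P_\theta$, where $\theta=(\eta,\alpha,\beta)$.

Let $\mu$ be the largest eigenvalue of $W$, and let $w$ be a corresponding eigenvector with positive entries. Define
$$
\lambda=\eta\mu/4,\qquad \psi(u)=u-2\lambda\tanh(u/2).
$$
On a regular graph, $\mu$ is the degree and we take $w=\mathbf 1$. On the four-nearest-neighbor torus, $\lambda=\eta$.

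With $\psi$ applied entrywise, the law of $Y$ given $X$ is
$$
\pi_\theta(y\mid X)\propto\exp\Big\{h^\top y+\tfrac\eta2\big(y-\tfrac12\mathbf 1\big)^\top W\big(y-\tfrac12\mathbf 1\big)\Big\},\qquad h=U+\mu^{-1}W\{\psi(U)-U\}. \tag{1}
$$
In particular, $w^\top h=\sum_iw_i\psi(U_i)$.

### 2.2 Covariates and parameter space

Let $\{\phi_j\}$ be an orthonormal basis of $L_2[0,1]$, and write $\beta_j=\langle\beta,\phi_j\rangle$.

**(A1)** For some $a>1$ and $\delta\in[0,\infty]$,
$$
X_i=\sum_{j\ge1}j^{-a/2}\big(w_i\xi_{0j}+j^{-\delta/2}\xi_{ij}\big)\phi_j,
$$
where the $\xi_{ij}$ are independent standard normal variables. For $\delta=\infty$ we set $j^{-\delta}=0$ for all $j$, so that there are no local deviations.

**(A2)** For a nonempty compact set $I\subset\mathbb R$ and constants $s,R,\bar\alpha>0$, the parameter space is
$$
\Theta=\Big\{\theta:\ \eta\in I,\ |\alpha|\le\bar\alpha,\ \sum_jj^{2s}\beta_j^2\le R^2\Big\},
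$$
where $\cosh^2(\bar\alpha/2)\ge\lambda$ for all $\eta\in I$.

The last condition keeps the zeros of $\psi'$ within the range of the intercept. A singleton $I$ corresponds to known dependence. Everything in (A1) and (A2) except $\theta$ is known and fixed, and constants may depend on it and on the graph.

### 2.3 Two orders of degeneracy

Let $\ell(\lambda)$ be the least $q$ for which $\psi',\dots,\psi^{(q)}$ have no common real zero. Let $k(\lambda)$ be the least odd $q$ for which the odd derivatives up to order $q$ have no common real zero. With $\tau=\tanh(u/2)$,
$$
\begin{aligned}
\psi'&=1-\lambda(1-\tau^2), & \psi''&=\lambda\tau(1-\tau^2),\\
\psi'''&=\tfrac\lambda2(1-3\tau^2)(1-\tau^2), & \psi^{(4)}&=\lambda\tau(3\tau^2-2)(1-\tau^2),
\end{aligned} \tag{2}
$$
and $\psi^{(5)}=4\lambda/9$ when $\tau^2=1/3$. These formulas give the values of $\ell(\lambda)$ and $k(\lambda)$ in Table 1.

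Write $\ell$ and $k$ for their maxima over $\eta\in I$. Put $m=2s+a$ and
$$
D_1=1+\min(m+\delta,\ \ell m),\qquad D_2=\min(m+\delta,\ km),\qquad D=\max(D_1,D_2).
$$

**Table 1.** Orders of degeneracy, and the resulting $D$ for singleton $I$.

| Dependence | $\ell(\lambda)$ | $k(\lambda)$ | $D$ when $\delta\ge4m$ |
|---|---|---|---|
| $\lambda<1$ | 1 | 1 | $m+1$ |
| $\lambda=1$ | 3 | 3 | $3m+1$ |
| $\lambda>1,\ \lambda\ne3/2$ | 2 | 3 | $3m$ |
| $\lambda=3/2$ | 2 | 5 | $5m$ |

## 3. Estimation

### 3.1 Notation and moment identities

We write $|\cdot|$ for Euclidean and sequence norms, and $\|\cdot\|$ for the $L_2[0,1]$ norm. Set
$$
v_j=j^{-a/2}\beta_j,\qquad r=|v|,\qquad \rho^2=\sum_jj^{-\delta}v_j^2 .
$$
Then $\rho\le r\le R$, and $\Theta$ is compact in the coordinates $(\eta,\alpha,v)$. The truncation $v^{(p)}$ of $v$ to $p$ terms satisfies $|v-v^{(p)}|\le Rp^{-m/2}$.

The observable vectors $\varepsilon_j=(j^{a/2}\langle X_i,\phi_j\rangle)_{i\le n}$ are independent $\mathsf N(0,\Sigma_j)$, where $\Sigma_j=ww^\top+j^{-\delta}\mathrm{Id}$. Moreover, $U=\alpha\mathbf 1+\sum_jv_j\varepsilon_j$.

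For independent standard normal $G$ and $G'$, define
$$
\Psi_q(\theta)=\sum_iw_i^{q+1}\,\mathsf E\,\psi^{(q)}(\alpha+w_irG+\rho G').
$$
This is a smooth function of $(\eta,\alpha,r,\rho)$, even in $r$ and in $\rho$. At $r=\rho=0$ it equals $c_q\psi^{(q)}(\alpha)$, where $c_q=\sum_iw_i^{q+1}>0$.

The variable $g_j=w^\top\varepsilon_j/(|w|^2+j^{-\delta})$ has variance at most one, and $\operatorname{Cov}(U,g_j)=v_jw$. For a unit vector $\omega\in\mathbb R^p$, let $\sigma^2$ be the variance of $\sum_j\omega_jg_j$. Put
$$
Q_q(\omega)=\sigma^q\mathrm{He}_q\Big(\sigma^{-1}\sum_j\omega_jg_j\Big),
$$
where $\mathrm{He}_q$ is the monic Hermite polynomial for the standard normal law. Gaussian integration by parts gives
$$
\mathsf E\{w^\top h\,Q_q(\omega)\}=\Psi_q(\theta)\langle\omega,v\rangle^q . \tag{3}
$$
The first-order version of this device is used for functional single-index models by Balasubramanian, Müller and Sriperumbudur (2022).

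For $\delta<\infty$, let $\tilde g_j$ be the first coordinate of $\Sigma_j^{-1}\varepsilon_j$. Then $\operatorname{Cov}(U,\tilde g_j)=v_je_1$, where $e_i$ denotes a coordinate vector. Since $\partial h_1/\partial U_1=1$,
$$
\mathsf E(h_1\tilde g_j)=v_j,\qquad \operatorname{Var}\tilde g_j\le j^\delta. \tag{4}
$$

Finally, write $\pi(y)=\pi_\theta(y\mid X)$. For any edge $\{i,j\}$, (1) gives
$$
\eta=\log\frac{\pi(e_i+e_j)\pi(0)}{\pi(e_i)\pi(e_j)},\qquad h_i=\log\frac{\pi(e_i)}{\pi(0)}+\frac\eta2(W\mathbf 1)_i . \tag{5}
$$
Hence $\eta$ and every $h_i$ are known linear combinations of the log probabilities.

### 3.2 The estimator

Let $p=\lfloor N^{1/D}\rfloor$, and let $J$ be the fixed integer supplied by Lemma 2 in the Appendix. Split the replicates into three parts of nearly equal size.

**Step 1: corrected outcomes.** Let $\Theta_N$ be a minimal $1/N$-net, in the coordinates $(\eta,\alpha,v)$, of the points of $\Theta$ with $v_j=0$ for $j>\lceil N^{1/(m+1)}\rceil$. On the first part, minimize the average of $\sum_y\{1(Y=y)-\pi_{\theta'}(y\mid X)\}^2$ over $\theta'\in\Theta_N$. Call the fitted probabilities $\hat\pi$.

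For each remaining replicate, replace $\log\pi(y)$ in the linear combinations (5) by the one-step correction
$$
\log\hat\pi(y)+\frac{1(Y=y)}{\hat\pi(y)}-1 .
$$
Denote the resulting variables by $\eta^\circ$ and $h^\circ$.

**Step 2: direction.** Let $\mathcal N$ be a minimal $(2J^{J+1})^{-1}$-net of the unit sphere in $\mathbb R^p$. For $\omega\in\mathcal N$ and $1\le q\le J$, let $M_q(\omega)$ be the median of $C_0p$ block means of $w^\top h^\circ Q_q(\omega)$ on the second part. Here $C_0$ is a sufficiently large fixed integer. Choose $\tilde\theta\in\Theta$ to minimize
$$
\max_{q,\omega}\big|M_q(\omega)-\Psi_q(\tilde\theta)\langle\omega,\tilde v\rangle^q\big|,
$$
and choose a unit vector $\hat\omega\in\mathbb R^p$ whose span contains $\tilde v^{(p)}$.

**Step 3: coefficients.** A bar denotes an average over the third part.

(i) If $D=m+\delta+1$, set $\hat v_j=\overline{h_1^\circ\tilde g_j}$ for $j\le p$.

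(ii) If $m+\delta\le D<m+\delta+1$, set $\hat v=\hat x\hat\omega$ with $\hat x=\sum_j\hat\omega_j\overline{h_1^\circ\tilde g_j}$.

(iii) If $D<m+\delta$, write $x'=\langle\hat\omega,v'\rangle$ and minimize over $\theta'\in\Theta$
$$
S(\theta')=\max\Big\{|v'-x'\hat\omega|,\ \big|\eta'-\overline{\eta^\circ}\big|^{1/k},\ \max_{0\le q\le J}\big|\Psi_q(\theta')x'^q-\overline{w^\top h^\circ Q_q(\hat\omega)}\big|^{1/k}\Big\}.
$$
Set $\hat v=\hat x\hat\omega$, where $\hat x$ is the value of $x'$ at the minimizer.

The estimators are $\hat\beta=\sum_{j\le p}j^{a/2}\hat v_j\phi_j$ and $\hat\eta=\overline{\eta^\circ}$. Each minimization is of a continuous criterion on a compact set, so measurable minimizers exist.

## 4. Main Results

We begin with the lower bound, which applies to every estimator.

**Theorem 1.** *Under (A1) and (A2), there is $c>0$ such that*
$$
\liminf_{N\to\infty}\ \inf_{\tilde\beta}\ \sup_{\theta\in\Theta}P_\theta^N\big(\|\tilde\beta-\beta\|\ge cN^{-s/D}\big)>0 .
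$$

The estimator of Section 3 attains this bound, with no logarithmic factor.

**Theorem 2.** *Under (A1) and (A2), uniformly over $\Theta$,*
$$
\|\hat\beta-\beta\|=O_p(N^{-s/D}),\qquad \hat\eta-\eta=O_p(N^{-1/2}).
$$

**Remark 1.** The exponent $D_1$ is the cost of learning the direction of the slope, and $D_2$ is the cost of learning its signed length. Take $I$ to be a singleton. If $\delta=0$, then $D=m+1$ at every $\lambda$. If $\delta>0$, then $D$ jumps at $\lambda=1$. The exponent at $\lambda=1$ exceeds that just to its right exactly when $\delta>m$. The exponent at $\lambda=3/2$ exceeds that on both sides exactly when $\delta>2m$.

**Remark 2.** At $\lambda=3/2$, both $\psi'$ and $\psi'''$ vanish at $\alpha=\log(2+\sqrt3)$. Reversing the sign of a small regional effect then changes the model only at fifth order. For $\delta=\infty$, even the two slopes $\pm cN^{-1/10}\phi_1$ cannot be reliably distinguished. This isolated value matters when $\eta$ is unknown, because it determines $k$ for every set $I$ that contains it.

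**Remark 3.** Theorem 1 of KKD gives a root with error $O_p(N^{-1/2}p^{1/2}b_N^{-1})$ in the $p$-truncated model. Here $b_N$ is the smallest eigenvalue of $H$, the expected negative Hessian of the log pseudo-likelihood of one replicate. When $b_N\asymp p^{-a}$, balancing this bound against a truncation error $p^{-s}$ suggests the rate $N^{-s/(m+a+1)}$.

If $\lambda<1$ throughout $I$, Theorem 2 improves this to $N^{-s/(m+1)}$, which is optimal. If $I$ contains a value with $\lambda\ge1$ and $\delta>a$, then $D>m+a+1$. In that case no estimator attains even the suggested rate uniformly.

The next example shows that the difficulty need not be visible in $b_N$, and that it persists when the truncated model is exactly true.

**Proposition 1.** *Assume (A1) on a regular graph, with $\lambda>1$ and $a+1<\delta<\infty$. Let $p=p_N\to\infty$ with $p^{2\delta}=O(N)$. Let $\alpha_+$ be the positive zero of $\psi$, and put*
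$$
\gamma=-\psi'(0)/\psi'(\alpha_+)>0,\qquad \epsilon_N=N^{-1/2}p^{(a+\delta)/2}/\log p .
$$
*Then $b_N\asymp p^{-a}$ at both $\theta_N=(\eta,0,\epsilon_N\phi_p)$ and $\theta_N'=(\eta,\alpha_+,-\gamma\epsilon_N\phi_p)$, while the total variation distance between $P^N_{\theta_N}$ and $P^N_{\theta'_N}$ tends to zero. Consequently, no estimator satisfies $\|\tilde\beta-\beta\|=O_p(N^{-1/2}p^{1/2}b_N^{-1})$ along both sequences.*

KKD's growth condition $N^{-1/2}pb_N^{-2}\to0$ holds here if $p$ grows slowly enough. There is no contradiction with their theorem, which asserts that an accurate root exists. The proposition shows that no data-based rule can select such a root along both sequences.

## 5. Concluding Remarks

Centering makes the slope enter the model through the link $\psi$. Under (A1) and (A2), two integers attached to that link determine how the minimax exponent depends on $\eta$. Both critical values occur on a fixed finite lattice, so they are distinct from the infinite-volume Ising transition. The loss is specific to the slope: by Lemma 3, the conditional probabilities can be estimated with mean squared error $O_p(N^{-m/(m+1)}\log N)$ in every regime.

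The eigenvector condition in (A1) is a real restriction. It holds for equal loadings on a torus, but fails for equal loadings on an irregular graph. In the latter case there is a vector $z$ with $z^\top\mathbf 1=1$ and $z^\top W\mathbf 1=0$. Defining $g_j$ with $w=\mathbf 1$ then gives $\mathsf E(z^\top h\,g_j)=v_j$, and the argument for case (i) yields the classical rate at every $\eta$.

Our estimator serves to establish sharpness. It uses the known Gaussian covariate law, it is not computationally efficient, and its constants may grow rapidly with $n$. We do not claim that maximum composite likelihood attains these rates, and we have not treated expanding lattices.

## Appendix: Proofs

Throughout, $c$ and $C$ denote positive constants that do not depend on $N$ or $\theta$.

### A.1 Proof of Theorem 1

The Hessian in $h$ of the log normalizing constant of (1) is a covariance matrix of $Y$, so it is at most $(n/4)\mathrm{Id}$. For two parameters with the same $\eta$, it follows that
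$$
\mathrm{KL}(P_\theta,P_{\theta'})\le\tfrac n8\,\mathsf E|h-h'|^2 . \tag{6}
$$

Fix $\eta\in I$. If $\lambda\ge1$, let $\alpha_*$ be a zero of $\psi'$, which is admissible by (A2). Otherwise let $\alpha_*=0$. Let $F(z)$ be the value of $h$ at $U=\alpha_*\mathbf 1+zw$. With powers of $w$ taken entrywise,
$$
F'(0)=\psi'(\alpha_*)w,\qquad F^{(q)}(0)=\mu^{-1}\psi^{(q)}(\alpha_*)Ww^q\quad(q\ge2).
$$
Every derivative of $F$ of positive order is bounded on $\mathbb R$. By (2) and Taylor's theorem,
$$
|F(z)-F(0)|\le C|z|^{\ell(\lambda)},\qquad |F(z)-F(-z)|\le C|z|^{k(\lambda)} .
$$
Under (A1), $U=\alpha_*\mathbf 1+zw+\zeta$ with $z\sim\mathsf N(0,r^2)$ and $\zeta\sim\mathsf N(0,\rho^2\mathrm{Id})$. Write $P_\beta$ for the law at $(\eta,\alpha_*,\beta)$. Since $h$ is Lipschitz in $U$, (6) gives
$$
\mathrm{KL}(P_\beta,P_0)\le C\big(\rho^2+r^{2\ell(\lambda)}\big),\qquad \mathrm{KL}(P_\beta,P_{-\beta})\le C\big(\rho^2+r^{2k(\lambda)}\big). \tag{7}
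$$

*The exponent $D_1$.* Choose $\eta$ with $\ell(\lambda)=\ell$, and let $p=\lceil N^{1/D_1}\rceil$. For $p\ge8$, the Varshamov–Gilbert lemma gives a subset of $\{0,1\}^p$ containing zero and at least $2^{p/8}$ other points, with pairwise Hamming distances at least $p/8$. For $\varsigma$ in this subset, put
$$
\beta_\varsigma=c_0p^{-s-1/2}\sum_{j\le p}\varsigma_j\phi_{p+j}.
$$
For small $c_0\le1$, these slopes are admissible and at least $c_0p^{-s}/\sqrt8$ apart. They satisfy $r^2\le c_0^2p^{-m}$ and $\rho^2\le c_0^2p^{-m-\delta}$. By (7),
$$
N\,\mathrm{KL}(P_{\beta_\varsigma},P_0)\le Cc_0^2Np^{1-D_1}\le Cc_0^2p .
$$
For small $c_0$, this is at most $1/16$ of the logarithm of the number of alternatives. Fano's inequality (Tsybakov, 2009, Theorem 2.5) then bounds the maximal testing error away from zero. This gives the lower rate $N^{-s/D_1}$.

*The exponent $D_2$.* Choose $\eta$ with $k(\lambda)=k$. Let $p=\lceil N^{1/D_2}\rceil$ and $\beta=c_0p^{-s}\phi_p$. By (7), $N\,\mathrm{KL}(P_\beta,P_{-\beta})\le Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. Every estimator therefore has error at least $c_0p^{-s}$, with probability at least $1/4$, under one of them.

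The slower of the two rates is $N^{-s/D}$. ∎

### A.2 Contacts between branches of the link

The following lemma is the reason that there are no further critical values.

**Lemma 1.** *Fix $\lambda\in\mathbb R$.*

(a) *If $\psi^{(q)}(\alpha)=\vartheta^q\psi^{(q)}(\alpha')$ for $q=0,\dots,k(\lambda)$, then $\alpha=\alpha'$ and $\vartheta=1$.*

(b) *If $d_1\psi^{(q+1)}(\alpha)+qd_2\psi^{(q)}(\alpha)=0$ for $q=0,\dots,k(\lambda)$, then $d_1=d_2=0$.*

*Proof.* For $\lambda<1$, both claims follow from $\psi'>0$. Assume $\lambda\ge1$, so that $k(\lambda)\ge3$.

(a) Since $\psi''$ and $\psi'''$ have no common zero, $\vartheta\ne0$. Suppose that $\alpha\ne\alpha'$. The equation for $q=2$ shows that they are nonzero and have the same sign. By oddness of $\psi$, and by exchanging the two points if necessary, we may assume $0<\alpha<\alpha'$.

The function $\psi$ is strictly convex on $(0,\infty)$ and $\psi(\alpha)=\psi(\alpha')$. Hence $\psi'(\alpha)<0<\psi'(\alpha')$, so $\vartheta=-\gamma$ with $\gamma>0$.

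On $(0,\infty)$ put $L=\log\psi''$. The equations for $q=2,3$ give
$$
L(\alpha)=L(\alpha')+2\log\gamma,\qquad L'(\alpha)=-\gamma L'(\alpha'). \tag{8}
$$
From (2),
$$
L'=\frac{1-3\tau^2}{2\tau},\qquad L''=-\tfrac14\big\{\operatorname{csch}^2(u/2)+3\operatorname{sech}^2(u/2)\big\}.
$$
Thus $L''$ is strictly increasing. It equals $-1$ at $\tau^2=1/3$, which is where $L'$ changes from positive to negative. The function $(L')^2+2L$ has derivative $2L'(L''+1)$ and is therefore strictly decreasing. Comparing its values at $\alpha$ and $\alpha'$ and using (8),
$$
(\gamma^2-1)L'(\alpha')^2+4\log\gamma>0 .
$$
Hence $\gamma>1$.

Let $u_0=(\alpha'-\alpha)/(1+\gamma)$, so that $\alpha+u_0=\alpha'-\gamma u_0$. On $[0,u_0]$ define
$$
\chi(u)=L(\alpha+u)-L(\alpha'-\gamma u)-2\log\gamma .
$$
By (8), $\chi(0)=\chi'(0)=0$. Also $\chi''(u)=L''(\alpha+u)-\gamma^2L''(\alpha'-\gamma u)$ is increasing, and hence so is
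$$
\chi(u)/u^2=\int_0^1(1-z)\chi''(zu)\,dz .
$$
Since $\chi(u_0)=-2\log\gamma<0$, we have $\chi<0$ on $(0,u_0]$.

Now let $g(u)=\psi(\alpha+u)-\psi(\alpha'-\gamma u)$. It satisfies $g(0)=g'(0)=0$, and $g''$ has the sign of $\chi$. Thus $g(u_0)<0$. But $g(u_0)=0$ by the choice of $u_0$, a contradiction.

Therefore $\alpha=\alpha'$. Some odd $q\le k(\lambda)$ has $\psi^{(q)}(\alpha)\ne0$, so $\vartheta^q=1$ and $\vartheta=1$.

(b) By (2), the equations for $q=2,3$ have determinant
$$
3(\psi''')^2-2\psi''\psi^{(4)}=\tfrac14\lambda^2(1-\tau^2)^2(3-2\tau^2+3\tau^4)>0 . \qquad∎
$$

### A.3 Stability of the moment equations

The proof of part (b) below uses a normalized-sequence argument of the kind used for mixture models (Ho and Nguyen, 2016).

**Lemma 2.** *There are an integer $J\ge k$ and constants $c,C$ with the following properties.*

(a) *If $\theta\in\Theta$ and $r>0$, then $\max_{1\le q\le J}|\Psi_q(\theta)|r^{q-1}\ge cr^{\ell-1}$.*

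(b) *Let $\theta,\theta'\in\Theta$ and $\epsilon>0$. Let $\omega$ be a unit vector, and put $x=\langle\omega,v\rangle$ and $x'=\langle\omega,v'\rangle$. Suppose that $|v-x\omega|\le\epsilon$, $|v'-x'\omega|\le\epsilon$, $|\eta-\eta'|\le\epsilon^k$, and*
$$
|\Psi_q(\theta')x'^q-\Psi_q(\theta)x^q|\le\epsilon^k\qquad(0\le q\le J). \tag{9}
$$
*Then $|x-x'|\le C\epsilon$.*

*Proof.* Each part remains true when $J$ is increased, so we may treat them separately.

(a) By the definition of $\ell$, continuity and compactness, there is $r_0\in(0,1]$ such that $\max_{1\le q\le\ell}|\Psi_q|\ge c$ whenever $r\le r_0$. This proves the claim for $r\le r_0$.

For any $\theta$, the $\Psi_q(\theta)$ are the derivatives at zero of $z\mapsto\sum_iw_i\mathsf E\psi(U_i+zw_i)$. This function is real analytic, because $\tanh$ is bounded and holomorphic in a strip. It equals $|w|^2z+O(1)$ and so is not constant. Hence $\Psi_q(\theta)\ne0$ for some $q\ge1$. Compactness gives a finite $J$ with $\max_{1\le q\le J}|\Psi_q|\ge c$ on $\Theta$, which proves the claim for $r\ge r_0$.

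(b) If the claim fails, there is a sequence of configurations satisfying the hypotheses with $J\to\infty$ and $\epsilon=o(\Delta)$, where $\Delta=|x-x'|\le2R$. In particular $\epsilon\to0$. By symmetry assume $|x'|\le|x|$, so that $\epsilon=o(|x|)$. We have
$$
|r-r'|,\ |\rho-\rho'|\le\Delta+2\epsilon,\qquad 0\le r-|x|\le\epsilon,\qquad 0\le r'-|x'|\le\epsilon. \tag{10}
$$
Pass to a subsequence along which $\eta,\alpha,x,\rho$ and their primed versions converge, and $x'/x\to\vartheta$. Limits carry a subscript $0$, and $\psi$ is evaluated at $\eta_0=\eta_0'$ in limiting equations.

*Case $x_0\ne0$.* Define
$$
f_{\alpha,x,\rho}(z)=\sum_iw_i\mathsf E\psi(\alpha+w_ixz+\rho G').
$$
Integration by parts and (10) give $\mathsf E\{f_{\alpha,x,\rho}(G)\mathrm{He}_q(G)\}=\Psi_q(\theta)x^q+O(\epsilon)$. The same holds for $\theta'$, and replacing $\eta'$ by $\eta$ costs $O(\epsilon)$. Thus, for each fixed $q$,
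$$
\mathsf E\big[\{f_{\alpha',x',\rho'}(G)-f_{\alpha,x,\rho}(G)\}\mathrm{He}_q(G)\big]=O(\epsilon). \tag{11}
$$
By completeness of the Hermite polynomials, the two limiting functions coincide. We always have $f_{\alpha,x,\rho}(z)=|w|^2xz+O(1)$, so $x_0'=x_0$. For $x\neq0$ and $z\to\infty$,
$$
f_{\alpha,x,\rho}(z)=|w|^2xz+(\alpha-2\lambda\operatorname{sgn}x)\sum_iw_i+o(1),
$$
so $\alpha_0'=\alpha_0$. By (10), also $\rho_0'=\rho_0$.

Divide $(\alpha'-\alpha,\ x'-x,\ \rho'-\rho)$ by the length of its first two coordinates, which is at least $\Delta$. By (10), a subsequence converges to some $(d_1,d_2,d_3)$ with $d_1^2+d_2^2=1$. By (11), the function $d_1\partial_\alpha f+d_2\partial_xf+d_3\partial_\rho f$, taken at the limit point, has all Hermite coefficients zero and hence vanishes identically.

Since $\psi'(u)=1+O(e^{-|u|})$, this function equals $d_1\sum_iw_i+d_2|w|^2z+o(1)$ as $z\to\infty$. Hence $d_1=d_2=0$, a contradiction.

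*Case $x_0=0$.* Now $r,r',\rho,\rho'\to0$. For $q\le k$, divide (9) by $|x|^q$ and pass to the limit. This gives $\psi^{(q)}(\alpha_0)=\vartheta^q\psi^{(q)}(\alpha_0')$. By Lemma 1(a), $\alpha_0'=\alpha_0$ and $\vartheta=1$.

The derivatives of $\Psi_q$ in $r$ and $\rho$ vanish at $r=\rho=0$. The mean value theorem and (10) therefore give
$$
\Psi_q(\theta')-\Psi_q(\theta)=\{c_q\psi^{(q+1)}(\alpha_0)+o(1)\}(\alpha'-\alpha)+o(\Delta).
$$
For $0\le q\le k$, multiply the difference in (9) by $x^{1-q}/c_q$. Since $\epsilon^k|x|^{1-q}=O(\epsilon)$ and $x'/x\to1$, we obtain
$$
\{\psi^{(q+1)}(\alpha_0)+o(1)\}\,x(\alpha'-\alpha)+\{q\psi^{(q)}(\alpha_0)+o(1)\}(x'-x)=o(\Delta).
$$
The vector $(x(\alpha'-\alpha),\ x'-x)$ has length at least $\Delta$. After normalization, a subsequence converges to a unit vector that solves the equations of Lemma 1(b). This is again a contradiction. ∎

### A.4 Corrected outcomes

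**Lemma 3.** *With probability at least $1-1/N$ over the first part of the sample, the following bounds hold, with expectations taken over a fresh replicate. First,*
$$
\mathsf E\sum_y\{\hat\pi(y)-\pi(y)\}^2\le CN^{-m/(m+1)}\log N . \tag{12}
$$
*Second, let $T\in\{\eta,h_1,\dots,h_n\}$, and let $Q$ be any polynomial of degree at most $J$ in a continuous linear functional of $X$. Then*
$$
|\mathsf E(T^\circ Q)-\mathsf E(TQ)|\le CN^{-1/2}(\mathsf EQ^2)^{1/2},\qquad \mathsf E(T^\circ Q)^2\le C\,\mathsf EQ^2 .
$$

*Proof.* Put $d^2(\theta')=\mathsf E\sum_y(\pi_{\theta'}-\pi_\theta)^2$. The excess loss of $\theta'$ over $\theta$ in Step 1 is bounded, has mean $d^2(\theta')$, and has second moment at most $Cd^2(\theta')$. Apply Bernstein's inequality and a union bound. With probability at least $1-1/N$, for every $\theta'\in\Theta_N$, the average excess loss differs from its mean by at most
$$
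\tfrac12d^2(\theta')+CN^{-1}\log(N\,\#\Theta_N).
$$
The left side of (12) is then at most $3\min_{\Theta_N}d^2+CN^{-1}\log(N\,\#\Theta_N)$.

The probabilities are Lipschitz in $(\eta,U)$, so $\min_{\Theta_N}d^2\le CN^{-m/(m+1)}$. Also $\log\#\Theta_N\le CN^{1/(m+1)}\log N$. This proves (12).

Given $X$, the bias of the corrected log probability satisfies
$$
0\le\frac{\pi}{\hat\pi}-1-\log\frac\pi{\hat\pi}\le\frac{(\pi-\hat\pi)^2}{\pi\hat\pi}.
$$
By (1), $|\log\pi_\theta|\le C(1+|U|)$, and $U$ is Gaussian with bounded mean and covariance. Hence each moment of $1/\pi$ and of $1/\hat\pi$ is bounded uniformly over $\Theta$. Moreover, all Gaussian moment norms are equivalent on univariate polynomials of degree at most $J$. Hölder's inequality now gives the second-moment bound.

For the bias, choose $1<\nu<2m/(m+1)$, which is possible because $m>1$. Hölder's inequality and $|\pi-\hat\pi|\le1$ bound the bias by
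$$
C\Big\{\mathsf E\sum_y(\pi-\hat\pi)^2\Big\}^{1/\nu}(\mathsf EQ^2)^{1/2}.
$$
By (12), this is at most $CN^{-1/2}(\mathsf EQ^2)^{1/2}$. ∎

### A.5 Proof of Theorem 2

Work on the event of Lemma 3, and condition on the earlier parts of the sample at each step. Every average $\overline{T^\circ Q}$ then estimates $\mathsf E(TQ)$ with mean squared error at most $C\,\mathsf EQ^2/N$. Taking $T=\eta$ and $Q=1$ proves the claim for $\hat\eta$.

Put $t=p^{-m/2}$, and recall that $N\ge p^D$. Since
$$
\|\hat\beta-\beta\|\le p^{a/2}|\hat v-v^{(p)}|+Rp^{-s},
$$
it suffices to show that $|\hat v-v^{(p)}|=O_p(t)$ uniformly.

*Case (i).* By (4), $\mathsf E|\hat v-v^{(p)}|^2\le Cp^{\delta+1}/N\le Ct^2$.

*The direction in cases (ii) and (iii).* Here $D<m+\delta+1$, which forces $D\ge\ell m+1$. Hence $\sqrt{p/N}\le t^\ell$.

For independent, identically distributed variables with bounded variance, the median of $B$ block means is within $C\sqrt{B/N}$ of the mean with probability at least $1-e^{-B/8}$ (Lugosi and Mendelson, 2019). Since $\#\mathcal N\le C^p$, a union bound applies when $C_0$ is large. Together with (3), Lemma 3 and the definition of $\tilde\theta$, it shows that with probability tending to one the polynomials
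$$
\Pi_q(\omega)=\Psi_q(\theta)\langle\omega,v\rangle^q-\Psi_q(\tilde\theta)\langle\omega,\tilde v\rangle^q,\qquad 1\le q\le J,
$$
are bounded in absolute value by $Ct^\ell$ on $\mathcal N$.

By polarization, a homogeneous polynomial of degree $q$ satisfies $\sup|\nabla\Pi_q|\le q^{q+1}\sup|\Pi_q|$ on the unit ball, in any dimension. The choice of net therefore gives $\sup|\Pi_q|\le2\max_{\mathcal N}|\Pi_q|$, and so $\sup|\nabla\Pi_q|\le Ct^\ell$.

Let $x=\langle\hat\omega,v\rangle$, and suppose first that $|v^{(p)}|\ge t$. Evaluate $\nabla\Pi_q$ at $v^{(p)}/|v^{(p)}|$ and project onto the orthogonal complement of $\hat\omega$. The term in $\tilde v$ disappears, leaving
$$
|\Psi_q(\theta)|\,|v^{(p)}|^{q-1}\,|v^{(p)}-x\hat\omega|\le Ct^\ell .
$$
Since $t\le r\le(1+R)|v^{(p)}|$, Lemma 2(a) gives $|v^{(p)}-x\hat\omega|\le Ct^\ell/r^{\ell-1}\le Ct$. If $|v^{(p)}|<t$, the same bound is immediate. Adding the truncation error,
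$$
|v-x\hat\omega|\le Ct . \tag{13}
$$
It remains to show that $\hat x-x=O_p(t)$.

*Case (ii).* The $\tilde g_j$ are independent, so (4) gives $\mathsf E(\hat x-x)^2\le Cp^\delta/N\le Ct^2$.

*Case (iii).* Here $D<m+\delta$ forces $D\ge km$, so $N^{-1/2}\le t^k$. By (3) and (13), $S(\theta)=O_p(t)$. The minimizer $\theta'$ satisfies $S(\theta')\le S(\theta)$. Lemma 2(b), applied with $\epsilon=2S(\theta)+t$, gives $|\hat x-x|=O_p(t)$. ∎

### A.6 Proof of Proposition 1

On a regular graph, $h=\psi(u)\mathbf 1$ when $U=u\mathbf 1$. The choices of $\alpha_+$ and $\gamma$ give $|\psi(z)-\psi(\alpha_+-\gamma z)|\le Cz^2$ for all $z$. Let $r$ and $\rho$ refer to $\theta_N$. Arguing as for (7),
$$
N\,\mathrm{KL}(P_{\theta_N},P_{\theta_N'})\le CN(\rho^2+r^4)=C\Big(\frac1{\log^2p}+\frac{p^{2\delta}}{N\log^4p}\Big)\to0 .
$$
The total variation distance therefore tends to zero.

Next consider $H$ at either parameter, in the coordinates $(\eta,\alpha,v_1,\dots,v_p)$. Let a dot denote differentiation along a unit vector $(d_1,d_2,\omega)$, so that $\dot U=d_2\mathbf 1+\sum_j\omega_j\varepsilon_j$. The Hessian terms involving second derivatives of $A_i$ have conditional mean zero. The quadratic form of $H$ is thus
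$$
\tfrac14\sum_i\mathsf E\big\{\operatorname{sech}^2(A_i/2)\,\dot A_i^2\big\}.
$$
After averaging over $Y$, the integrand is a quadratic form in $(d_1,\dot U)$ whose coefficients are bounded continuous functions of $U$. The fourth moments of $\dot U$ are uniformly bounded, and $U\to\alpha\mathbf 1$ in probability. Hence the form is bounded above and differs from its value at $v=0$ by $o(1)$, uniformly in the direction.

At $v=0$, the $A_i$ are bounded, and $Y$ is independent of $X$ with full support. The form is then at least $c\,\mathsf E(\sum_i\dot A_i)^2$, where
$$
\sum_i\dot A_i=\mu d_1\sum_i(Y_i-\kappa_i)+\psi'(\alpha)\,\mathbf 1^\top\dot U .
$$
At both intercepts, $\psi'(\alpha)\ne0$. The last display therefore has variance at least $c(d_1^2+|\omega|^2)$ and mean $n\psi'(\alpha)d_2+O(|d_1|)$, so its second moment is bounded away from zero. Returning to the coordinates $\beta_j=j^{a/2}v_j$ gives $b_N\asymp p^{-a}$.

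Finally, the two slopes are $(1+\gamma)\epsilon_N$ apart, and
$$
\frac{\epsilon_N}{N^{-1/2}p^{1/2}b_N^{-1}}\asymp\frac{p^{(\delta-a-1)/2}}{\log p}\to\infty .
$$
An estimator with the stated accuracy along both sequences would distinguish them with error probability tending to zero. This is impossible, because their total variation distance tends to zero. ∎
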